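\documentclass[graybox]{svmult}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\Prb}{{\mathbb P}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title*{Branching Mirror Descent and the Complexity of Expected $\e$-Solutions of Constrained Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complexity of Expected $\e$-Solutions}
\maketitle

\abstract{
We study convex minimization under a non-smooth inequality constraint whose values can be computed, while all subgradients are stochastic. The goal is a point that is $\e$-feasible almost surely and $\e$-optimal in expectation. Switching Mirror Descent has been claimed to find such a point in $O(\e^{-2})$ steps. We show that it does not, and that no change of stepsizes or averaging can help: every fixed-budget method that uses the constraint value only to test $\e$-feasibility needs $\Omega(\e^{-2}\ln\e^{-1})$ oracle calls. This bound is tight. We then show that the values themselves remove the logarithm. A branching version of Mirror Descent reaches the goal with the optimal number $O(\e^{-2})$ of values and stochastic subgradients in total. This holds in every proximal setup, with no dependence on the dimension, a Slater constant or a Lagrange multiplier.
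}

\section{Introduction}
\label{S:Intro}

This paper concerns first-order methods for large convex problems with a non-smooth constraint, in which subgradients are replaced by cheap unbiased estimates. We ask what it costs to be nearly feasible on every run and nearly optimal on average. We also ask whether it matters that a method sees the value of the constraint, rather than just the outcome of a feasibility test.

The standard approach is Polyak's switching scheme \cite{polyak}. It makes a ``productive'' step on the objective when the iterate passes the test, and a ``non-productive'' step on the constraint otherwise. Its Mirror Descent form goes back to \cite{NY}. The scheme was combined with Stochastic Mirror Descent \cite{NJLS} by Lan and Zhou \cite{LZ} and by Bayandina, Dvurechensky, Gasnikov, Stonyakin and Titov \cite{source}. For recent work see \cite{alkousa,luo,upadhyay}. An attractive feature of the scheme is that its bounds contain no Lagrange multiplier. Primal-dual methods such as \cite{BDL} have complexity $O(\e^{-2})$, but their constants depend on a multiplier, and they control infeasibility in expectation.

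We work in the setting of \cite[Section 4]{source}. The problem is
\begin{equation}
\label{eq:Pr}
f_*=\min\{f(x):\ x\in X,\ g(x)\le 0\},
\end{equation}
with convex $f$, $g$ and a solution $x_*$. A random point $\tilde x\in X$ is an \emph{expected $\e$-solution} if
\begin{equation}
\label{eq:Sol}
\Ex f(\tilde x)-f_*\le\e\qquad\text{and}\qquad g(\tilde x)\le\e\quad\text{a.s.}
\end{equation}
Let $M$ bound the stochastic subgradients, let $\Theta^2$ bound the prox-function, and put $T=M^2\Theta^2/\e^2$. Even without the constraint, $\Omega(T)$ oracle calls are necessary in the worst case \cite{NY,ABRW}.

Theorem 6 of \cite{source} states that the average of the productive iterates satisfies \eqref{eq:Sol} after $O(T)$ steps. Its proof divides a martingale by the number of productive steps and then takes the expectation. That number is random and depends on the martingale, so the quotient need not be centered. A valid route is the large deviation bound \cite[Theorem 7]{source} with failure probability of order $T^{-1/2}$. It gives $O(T\ln T)$, and we know of no better valid bound that is free of multipliers. The logarithmic price of confidence is known to be unavoidable for stochastic subgradients alone \cite{CH}, but this does not say what \eqref{eq:Sol} costs.

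We determine this cost up to absolute constants, and the answer depends on how $g$ is used.
\begin{enumerate}
\item For fixed-budget methods that use the value of $g$ only in the test $g(x)\le\e$, the complexity is of order $T\ln T$, already on a Euclidean ball (Theorem~\ref{Th:Lower}). In particular, Theorem 6 of \cite{source} does not hold as stated. We also give a planar counterexample.
\item For methods that use the values of $g$, the complexity is of order $T$. The upper bound holds in every proximal setup and counts every evaluation of $g$ (Theorem~\ref{Th:Upper}). Values of $f$ are not needed.
\end{enumerate}
Thus the order of complexity announced in \cite{source} is correct, but it takes a different kind of method to attain it.

Our method builds on several known tools. These are dual averaging \cite{nesterov}, the Prod update with several learning rates \cite{CMS,GSE}, the corresponding tilted average \cite{metagrad}, sleeping experts \cite{FSSW}, and label-efficient prediction \cite{CLS}. The idea of running one expert for each possible pattern of updates appears in \cite{BPS}. The lower bound contains copies of Nemirovski's hard function \cite{nem94}.

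Section~\ref{S:Basics} fixes the setting. Section~\ref{S:Test} treats methods based on the test, and Section~\ref{S:Values} treats methods based on values.

\textbf{Notation:} $t_+=\max\{t,0\}$, and $\one_A$ is the indicator of an event $A$. A \emph{sign} is a random variable with values $\pm1$. It is \emph{fair} if its mean is zero.

\section{Proximal Setup and Oracles}
\label{S:Basics}

Let $X$ be a compact convex subset of a finite-dimensional space $E$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The prox-function $d$ is continuous and $1$-strongly convex on $X$, with $\min_X d=0$ and $\max_X d\le\Theta^2$. Hence the diameter of $X$ is at most $2\sqrt2\,\Theta<3\Theta$.

At any $x\in X$ a method can request vectors $\nabla f(x,\xi)$ and $\nabla g(x,\zeta)$, with fresh independent $\xi,\zeta$, such that
\begin{equation}
\label{eq:Oracle}
\begin{gathered}
\Ex\nabla f(x,\xi)\in\partial f(x),\qquad \Ex\nabla g(x,\zeta)\in\partial g(x),\\
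\|\nabla f(x,\xi)\|_*\le M,\qquad \|\nabla g(x,\zeta)\|_*\le M.
\end{gathered}
\end{equation}
In particular, $f$ and $g$ are $M$-Lipschitz on $X$. A \emph{value method} can also request $g(x)$. A \emph{test method} can only ask whether $g(x)\le\e$. Each request is one \emph{call}. Methods may be randomized and are otherwise unrestricted.

A run of fixed length may never meet an $\e$-feasible point. We therefore give both kinds of methods a \emph{fallback point} $x^\flat\in X$ with $g(x^\flat)\le\e$. Theorem~\ref{Th:Upper} also covers the case where there is none.

For a compact convex set $C\subseteq X$, a point $u\in C$ and $\theta\in E^*$, define
\begin{align*}
Q_C(\theta)&=\arg\max_{x\in C}\{\la\theta,x\ra-d(x)\},\\
\Phi_{C,u}(\theta)&=\max_{x\in C}\{\la\theta,x\ra-d(x)\}-\la\theta,u\ra+d(u).
\end{align*}

\begin{lemma}
\label{Lm:Prox}
We have $\Phi_{C,u}\ge0$ and $\Phi_{C,u}(0)\le\Theta^2$. For all $\theta,v\in E^*$,
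\[
0\le\Phi_{C,u}(\theta+v)-\Phi_{C,u}(\theta)-\la v,Q_C(\theta)-u\ra\le\tfrac12\|v\|_*^2 .
\]
\end{lemma}
\begin{proof}
\smartqed
The first two claims follow from the definition. The maximum is a convex function of $\theta$ whose gradient $Q_C$ is $1$-Lipschitz \cite[Lemma 1]{nesterov}. This gives the third claim.
\qed
\end{proof}

\section{Methods Based on the Feasibility Test}
\label{S:Test}

\subsection{Adaptive Stochastic Mirror Descent, a Counterexample}

In the Euclidean setup, Algorithm 4 of \cite{source} starts at $x^0=\arg\min_X d$ and takes $x^{k+1}$ to be the projection of $x^k-h_kG_k$ onto $X$. Here $G_k$ is a stochastic subgradient of $f$ if $g(x^k)\le\e$, and of $g$ otherwise. The stepsize is $h_k=\Theta_0(\sum_{i\le k}\|G_i\|^2)^{-1/2}$, where $\Theta_0^2$ bounds the Bregman divergence on $X$. The algorithm stops once $k\ge(2\Theta_0/\e)(\sum_{i<k}\|G_i\|^2)^{1/2}$ and averages the productive iterates.

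\begin{example}
Let $X=[-1,1]^2$, $d(x)=\frac12\|x\|_2^2$, $\Theta_0=2$, and
\[
f(x)=\tfrac12(1-x_1-x_2)_+,\qquad g(x)=2\e x_2 .
\]
Subgradients of $f$ are exact, and $\nabla g(x,\zeta)=(0,\sqrt\e\,\zeta)$, where $\zeta$ is a sign with mean $2\sqrt\e$. Slater's condition holds, $f\ge f_*=0$, and $x^0=0$ is feasible.

The first step is productive and gives $x^1=(1,1)$. As long as $x^k_2>1/2$, later steps are non-productive and $h_k=h(k\e)$, where $h(t)=2(1/2+t)^{-1/2}$. Such a run stops by the time $k\e\ge17$. Put $S_k=\sqrt\e\sum_{i=1}^k h(i\e)\zeta^i$. Along this run,
\[
x_2^{k+1}=1-\Big(S_k-\min_{0\le i\le k}S_i\Big).
\]
As $\e\to0$, the invariance principle shows that $S_{\lfloor t/\e\rfloor}$ converges to $\int_0^th(s)(dW_s+2\,ds)$, where $W$ is a Brownian motion. This process stays in $(-1/4,1/4)$ on $[0,18]$ with positive probability. Hence, with probability bounded away from zero, $x^0$ is the only productive iterate. The output then has residual $1/2$. So the expected residual does not tend to zero with $\e$.
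\end{example}

\subsection{Arbitrary Test Method, Lower Bound}

We now show that the failure is common to all test methods. In the construction below, an $\e$-feasible point other than $x^\flat$ can be found only by guessing a leaf of a tree and then spending about $\e^{-2}$ calls on that leaf. Noisy subgradients do give hints about the correct leaf. However, hints about the deep levels can be obtained only for a small fraction of the tree at a time.

\begin{theorem}
\label{Th:Lower}
There are absolute constants $c,\e_0>0$ with the following property. Let $\e\le\e_0$, let $X$ be the Euclidean unit ball of sufficiently large dimension, and let $M=4$ and $x^\flat=0$. Suppose that a test method makes at most $N$ calls and returns an expected $\e$-solution of every problem \eqref{eq:Pr} that satisfies \eqref{eq:Oracle}, $g(0)\le\e$ and Slater's condition. Then
\[
N\ge c\,\e^{-2}\ln(1/\e).
\]
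\end{theorem}
\begin{proof}
\smartqed
We may assume that $N\le\e^{-2}\ln(1/\e)$. Put $n=\lfloor(8\e)^{-2}\rfloor$, $\gamma=\e/n$ and $b=2^{12}$. Let $J\ge1$ be the least integer such that $K:=b^J\ge4N/n$. Then $K=O(\ln(1/\e))$.

\emph{1. The problems.} Take the complete $b$-ary tree of depth $J$, and write $|v|$ for the depth of a node $v$. For a leaf $j$, let $v_i(j)$ be its ancestor of depth $i$, so that $v_J(j)=j$.

A point is $x=(s,y,u)$. Here $s\in\R$, the vector $y$ has one coordinate for each non-root node, and $u$ consists of $Kn$ blocks of a large length $\nu$. Put $\hat y_v=2^{|v|}y_v$. The blocks carry \emph{labels} $(l,i)$, where $l$ is a leaf and $1\le i\le n$. Let $e_{l,i}$ be supported on the block $(l,i)$, with independent fair entries $\pm\nu^{-1/2}$. These vectors are independent and orthonormal. Choose a leaf $j$ uniformly and independently of them, and set
\begin{align*}
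P(x)&=\e\max_{1\le i\le J}\big\{(1+2^{-i})\|x\|-8\hat y_{v_i(j)}\big\},\\
H(x)&=\max_{(l,i)}\big\{8\e\hat y_l-\la e_{l,i},u\ra+\gamma(n-i)\|x\|\big\},\\
g(x)&=\e+P(x)+H(x),\qquad f(x)=(1/2-s)_+ .
\end{align*}
These functions are convex, $g(0)=\e$, and $H$ does not depend on $j$.

Consider the point with $s=1/2$, with $\hat y_v=1/2$ on the path to $j$ and $\hat y_v=0$ elsewhere, and with $u=\frac1{2\sqrt n}\sum_ie_{j,i}$. Its squared norm is at most $7/12$. At this point $P\le-5\e/2$, $H\le\e$ and $f=0$. So Slater's condition holds and $f\ge f_*=0$.

Keeping the term $i=J$ of $P$ and the term $(j,n)$ of $H$, we get
\begin{equation}
\label{eq:Hidden}
g(x)\ge\e+\e\|x\|-\la e_{j,n},u\ra .
\end{equation}

\emph{2. The stochastic subgradient.} Let $x\ne0$. Let $A_1(x)$ consist of all nodes of depth one. For $i\ge2$, let $A_i(x)$ consist of the nodes $v$ of depth $i$ whose parent $v'$ satisfies
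\[
8(\hat y_{v'}-\hat y_v)\ge2^{-i}\|x\|.
\]
For such a node, $|y_v|$ or $|y_{v'}|$ is at least $4^{-i}\|x\|/16$. At most $2^{8+4i}$ coordinates are this large, and each accounts for at most $b$ nodes. Hence, for all $i\ge1$,
\begin{equation}
\label{eq:Few}
|A_i(x)|\le2^{20+4i}.
\end{equation}
Let $i_0$ be the first maximizing index in $P(x)$. Then $v_{i_0}(j)\in A_{i_0}(x)$. For $i_0\ge2$ this follows by comparing the terms $i_0$ and $i_0-1$.

Put $\sigma_i^2=2^{-20-5i}$ and $\mu_i=2^{i+3}\e/\sigma_i$, so that $\mu_i^2=2^{26+7i}\e^2$. Since $2^{7J}\le K$, all $\mu_i\le1/2$ for small $\e$. The oracle returns
\[
\nabla H(x)+\zeta_0\frac{x}{\|x\|}-\sum_{i=1}^J\sigma_i\sum_{v\in A_i(x)}\zeta_v\,\mathbf e_v .
\]
Here $\nabla H(x)$ is the gradient of the first maximizing term of $H$, whose label we call \emph{returned}, and $\mathbf e_v$ is the unit vector of the coordinate $y_v$. The signs are independent, with
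\[
\Ex\zeta_0=\e(1+2^{-i_0}),\qquad \Ex\zeta_{v_{i_0}(j)}=\mu_{i_0},
\]
and all other signs are fair. The mean of this vector is a subgradient of $g$. By \eqref{eq:Few}, its norm is at most $(1+2^{J+3}\e+\e)+1+1\le4$.

The function $g-\e$ is positively homogeneous, so a subgradient request at $0$ can be answered as at a fixed non-zero point. Both $f$ and the outcome of the test at $0$ are known in advance. We may therefore assume that all calls are made at non-zero points, and that each reveals the test, $\nabla H(x)$ and the signs.

\emph{3. A reference experiment.} Let $\Prb_0$ describe the experiment in which all signs are fair and the test always answers ``$g(x)>\e$''. Under $\Prb_0$, the leaf $j$ is independent of the vectors $e_{l,i}$ and of the run. We claim that, for large $\nu$, the following holds with probability at least $0.9$: every query point, and the output, satisfies
\begin{equation}
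\label{eq:Orth}
|\la e_{l,i},u\ra|\le\gamma\|x\|/3\quad\text{for all labels $(l,i)$ not returned earlier.}
\end{equation}
To see this, fix the randomness of the method, a fair sign for every call and index, and a sequence of $N$ labels. Answer the calls using the terms of $H$ with these labels. Each point then depends only on the vectors whose labels occurred earlier. By Hoeffding's inequality, a given point and a given label violate \eqref{eq:Orth} with probability at most $2\exp(-\nu\gamma^2/18)$. A union bound over the $(Kn)^N$ sequences, $N+1$ points and $Kn$ labels proves the claim.

Suppose that \eqref{eq:Orth} holds. If $i'<i$ and neither $(l,i')$ nor $(l,i)$ has been returned, then the term $(l,i')$ is strictly larger than the term $(l,i)$. So $(l,n)$ can be returned only after $(l,1),\dots,(l,n-1)$. This happens for at most $N/n\le K/4$ leaves $l$.

Let $\Omega$ be the event that all query points and the output satisfy $\la e_{j,n},u\ra\le\gamma\|x\|/3$. We have shown that $\Prb_0(\Omega)\ge0.9\cdot\frac34\ge\frac12$.

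\emph{4. Change of measure.} Let $\Prb_1$ describe the experiment with the true signs, in which the test still always answers ``$g(x)>\e$''. The Kullback--Leibler divergence of a fair sign from a sign with mean $\mu\in[0,1/2]$ is $-\frac12\ln(1-\mu^2)\le\mu^2$. Under $\Prb_0$, each query point $x$ is independent of $j$. So \eqref{eq:Few} gives $\Prb_0\{v_i(j)\in A_i(x)\}\le2^{20-8i}$. By the chain rule,
\[
\mathrm{KL}(\Prb_0\|\Prb_1)\le N\Big(3\e^2+\sum_{i\ge1}2^{20-8i}\mu_i^2\Big)\le2^{47}N\e^2 .
\]
The data processing inequality gives $\mathrm{KL}(\Prb_0\|\Prb_1)\ge\Prb_0(\Omega)\ln(1/\Prb_1(\Omega))-\ln2$. Therefore
\[
\Prb_1(\Omega)\ge\tfrac14\exp(-2^{48}N\e^2).
\]
On $\Omega$, inequality \eqref{eq:Hidden} shows that all answers of the test are correct, so the run coincides with a true run. It also shows that the output is $\e$-feasible only if it equals $0$, where the residual is $1/2$. Averaging \eqref{eq:Sol} over our random problem yields $\e\ge\frac18\exp(-2^{48}N\e^2)$, as required.
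\qed
\end{proof}

After rescaling, Theorem~\ref{Th:Lower} reads $N=\Omega(T\ln T)$, and this order is attained. By \cite[Theorem 7]{source}, the switching scheme with a constant stepsize and $O(T\ln\sigma^{-1})$ steps has, with probability at least $1-\sigma$, productive iterates whose average has residual at most $\e$. Return this average, or $x^\flat$ if there are no productive iterates. The output is always $\e$-feasible, and its expected residual is at most $\e+3\sigma M\Theta$. It remains to take $\sigma$ of order $T^{-1/2}$ and to adjust $\e$ by a constant factor.

\section{Methods Based on Constraint Values}
\label{S:Values}

In this section we rescale the norm and the functions so that $M=\Theta=1$, and we assume $\e\le1$. We write $Q=Q_X$ and $\Phi=\Phi_{X,x_*}$.

The method has two stages. The first collects a list of $\e$-feasible points that is very likely to contain a good one. The second minimizes $f$ over the convex hull of the list, where feasibility is automatic.

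\subsection{Branching Mirror Descent, Control of the Best Point}

We cut the run into $B$ blocks. In each block, every current copy of Mirror Descent splits into three. The \emph{active} copy follows the stochastic subgradients. The \emph{frozen} copy ignores them. The \emph{shaken} copy waits until the block ends and then adds them up with random signs. If the noise in the direction of $x_*$ is small, the active copy makes progress. If it is large, the shaken copy has a fair chance of progress. The frozen copy never loses ground. Thus $B$ blocks give $B$ chances of progress at the oracle cost of one run.

All copies must share one query point. We take a weighted average of the active copies and use occasional finite differences of $g$ to update the weights.

Let $\Lambda$ be a large absolute constant and $N$ the least power of two with $N\ge\Lambda^2/\e^2$. Let $B_*$ be the largest power of two with $3^{B_*}\le N^{1/5}$. Put
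\[
\mathcal B=\{1,2,4,\dots,B_*\},\qquad\eta=N^{-1/2},\qquad k=3^{B_*},\qquad h=\eta^2/k .
\]
We have $N\ge\Lambda^2$ and $B_*\le\ln N$. So, for large $\Lambda$ and every $\rho=B\eta$ with $B\in\mathcal B$,
\begin{equation}
\label{eq:Small}
\e\ge500\eta,\qquad156\rho k^2\le1,\qquad3(119\rho^2)^2\le\rho\eta .
\end{equation}

A \emph{particle} has a scale $B\in\mathcal B$, a state $\theta\in E^*$ and a weight $W>0$. The \emph{blocks of scale $B$} are the $B$ consecutive intervals of length $N/B$ in $\{1,\dots,N\}$. In Algorithm~\ref{Alg:Pass}, the index $i$ runs over the active particles of all scales. There are at most $\sum_{B\in\mathcal B}3^{B-1}\le k$ of them.

\begin{algorithm}[h!]
\caption{Branching Mirror Descent (One Pass)}
\label{Alg:Pass}
\begin{algorithmic}[1]
\REQUIRE accuracy $\e\in(0,1]$.
\STATE Set $S=\emptyset$. For each $B\in\mathcal B$, create a particle of scale $B$ with $\theta=0$, $W=1/(2B)$.
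\FOR{$t=1,\dots,N$}
\STATE For each scale whose block begins at $t$, replace every particle of this scale by an active, a frozen and a shaken copy, each of weight $W/3$. Give the active copy the anchor $c=Q(\theta)$.
\STATE $w_i=Q(\theta_i)$,\quad $\rho_i=B_i\eta$,\quad $\bar z=\sum_i\rho_iW_iw_i\big/\sum_i\rho_iW_i$,\quad $a_i=w_i-\bar z$.
\STATE $z=\bar z+\frac\eta k\sum_iU_ia_i$, where the $U_i$ are independent and uniform on $[0,1]$.
\IF{$g(z)\le\e$}
\STATE Add $z$ to $S$ and set $G_t=\nabla f(z,\xi^t)$ (productive step).
\STATE $r_i=-\la G_t,a_i\ra$,\quad $\kappa_i=26\rho_i\la G_t,w_i-c_i\ra$.
\ELSE
\STATE Set $G_t=\nabla g(z,\zeta^t)$ (non-productive step).
\STATE With probability $1/k$, make a \emph{check}: set $r_i=-kD_i$ for all $i$, where $D_i=(g(z+ha_i)-g(z))/h$. Otherwise set all $r_i=0$.
\STATE $\kappa_i=26\rho_i\big(\la G_t,w_i-c_i\ra-kr_i\big)$.
\ENDIF
\STATE $\theta_i\gets\theta_i-\eta(1+\kappa_i)G_t$,\quad $W_i\gets W_i(1+\rho_ir_i)$.
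\STATE For each scale whose block ends at $t$, draw independent fair signs $s_\tau$ for the steps $\tau$ of this block. Add $\eta\sum_\tau s_\tau G_\tau$ to the state of every shaken copy of this scale.
\ENDFOR
\ENSURE the list $S$.
\end{algorithmic}
\end{algorithm}

The points $z$ and $z+ha_i$ are convex combinations of $\bar z$ and the $w_j$, so they lie in $X$. Since $\|a_i\|\le3$, we have $|r_i|\le3k$. Together with \eqref{eq:Small} this gives
\begin{equation}
\label{eq:Sizes}
\|z-\bar z\|\le3\eta,\qquad|\rho_ir_i|\le1/2,\qquad|\kappa_i|\le1 .
\end{equation}
In particular, the weights stay positive. The small corrections $\kappa_i$ will cancel second-order terms in Lemma~\ref{Lm:Step}.

For the analysis, we define $D_i$ at every step. We also define its error $\delta_i=D_i-\la\nabla g(z),a_i\ra$, where $\nabla g(z)=\Ex_\zeta\nabla g(z,\zeta)$.

\begin{lemma}
\label{Lm:Weights}
At every step, $0\le\delta_i\le6$, and the expectation of $\delta_i$ over the variables $U_j$ of this step is at most $6\eta$. The total weight of all particles never exceeds $1$.
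\end{lemma}
\begin{proof}
\smartqed
The bounds on $\delta_i$ follow from convexity and the Lipschitz property. Fix $U_j$ for $j\ne i$, and view $g(z)$ as a function $\phi$ of $\tau=\eta U_i/k$. This function is convex and $3$-Lipschitz on $[0,\eta/k+h]$. For almost every $\tau$ we have $\la\nabla g(z),a_i\ra=\phi'(\tau)$ and $D_i\le\phi'(\tau+h)$. Hence
\[
\Ex\delta_i\le\frac k\eta\int_0^{\eta/k}\big(\phi'(\tau+h)-\phi'(\tau)\big)\,d\tau\le\frac k\eta\cdot6h=6\eta .
\]

The initial total weight is less than $1$, and splitting preserves it. A step changes it by $\sum_i\rho_iW_ir_i$. Since $\sum_i\rho_iW_ia_i=0$, this change is zero on a productive step. On a check it is non-positive, because $D_i\ge\la\nabla g(z),a_i\ra$.
\qed
\end{proof}

Define the \emph{potential} of a particle of scale $B$ by
\[
\Psi=B\,\Phi(\theta)-\ln W .
\]
By Lemmas \ref{Lm:Prox} and \ref{Lm:Weights}, it is always non-negative. Call a step a \emph{$B$-hit} if it is productive and $f(z)-f_*\le B\e$.

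\begin{lemma}
\label{Lm:Step}
Consider step $t$ and an active particle of scale $B$ with anchor $c$, and put $\rho=B\eta$. Let $\Delta$ be the change of its potential caused by the update of $\theta$ and $W$. Let $A$ be the event that the step is not a $B$-hit. Then, conditionally on the past,
\[
\Ex\Big[\one_A\exp\big(\Delta-13\rho^2\la G_t,c-x_*\ra^2\big)\Big]\le1-\rho\e/8 .
\]
\end{lemma}
\begin{proof}
\smartqed
We drop the index of the particle. Put $\alpha=\la G_t,w-x_*\ra$ and $\alpha_0=\la G_t,c-x_*\ra$. Both are at most $3$ in absolute value. We use Lemma~\ref{Lm:Prox}, the bounds \eqref{eq:Sizes}, and the inequality $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. They give
\[
\Delta-13\rho^2\alpha_0^2\le Z:=-\rho(1+\kappa)\alpha+2\rho\eta-\rho r+\rho^2r^2-13\rho^2\alpha_0^2 .
\]
By \eqref{eq:Small},
\[
|Z|\le2\rho|\alpha|+2\rho|r|+119\rho^2\le1,\qquad Z^2\le12\rho^2(\alpha^2+r^2)+\rho\eta .
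\]
Let $\chi=1$ on a non-productive step and $\chi=0$ on a productive one. Then $\kappa=26\rho(\alpha-\alpha_0-\chi kr)$, so
\[
-\rho\kappa\alpha\le13\rho^2(\alpha_0^2-\alpha^2)+26\chi\rho^2kr\alpha .
\]
Substituting these bounds into $e^Z\le1+Z+Z^2$, we obtain
\begin{equation}
\label{eq:ExpZ}
e^Z\le1-\rho(\alpha+r)+3\rho\eta+13\rho^2(r^2+2\chi kr\alpha).
\end{equation}

Now condition also on the variables $U_j$ of this step. They determine $z$, $\chi$, $D$, $\delta$ and whether $A$ holds. Suppose that it does. Let $p$ be the conditional mean of $G_t$, and put $\ell=\la p,\bar z-x_*\ra\le3$.

1. The step is productive. Then $\la p,z-x_*\ra\ge f(z)-f_*>B\e$, so $\ell\ge B\e-3\eta\ge B\e/2$. Moreover, $\Ex(\alpha+r)=\ell$, and $13\rho^2r^2\le117\rho B\eta\le\rho\ell/2$.

2. The step is non-productive. Then $\la p,z-x_*\ra\ge g(z)-g(x_*)>\e$, so $\ell\ge\e/2$. Here
\[
\Ex r=-D,\qquad\Ex r^2=kD^2,\qquad\bar\alpha:=\Ex\alpha=\ell+D-\delta,
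\]
and $r$ is independent of $\alpha$. Thus $\Ex(\alpha+r)=\ell-\delta$, and
\[
\Ex(r^2+2kr\alpha)=k(D^2-2D\bar\alpha)\le k(\bar\alpha-D)^2=k(\ell-\delta)^2\le6k(\ell+\delta).
\]
Since $78\rho k\le1/2$, the last term of \eqref{eq:ExpZ} has mean at most $\rho(\ell+\delta)/2$.

In both cases, the conditional mean of $e^Z$ is at most the positive number $1-\rho\e/4+3\rho\eta+\frac32\rho\delta$. Averaging over the $U_j$ by Lemma~\ref{Lm:Weights}, we get
\[
\Ex[\one_Ae^Z]\le1-\rho\e/4+12\rho\eta\le1-\rho\e/8 .
\]
\qed
\end{proof}

Consider a particle at the beginning of a block. Call the block \emph{good} for this particle if the potential of its active or its shaken copy falls by at least $1000$ between the splitting and the end of the block.

\begin{lemma}
\label{Lm:Block}
Condition on the past up to the beginning of a block of scale $B$, and fix a particle of this scale. The probability that the block contains no $B$-hit and is not good for the particle is at most $15/16+e^{-\Lambda/16}$.
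\end{lemma}
\begin{proof}
\smartqed
Let $\theta$ be the state of the particle, $c=Q(\theta)$ and $\rho=B\eta$. Let $\Delta_{\rm a}$ and $\Delta_{\rm s}$ be the changes of the potentials of the active and the shaken copy. With all sums taken over the block, put
\[
v=\rho^2\sum_t\la G_t,c-x_*\ra^2 .
\]
Let $A$ be the event that the block contains no $B$-hit. Applying Lemma~\ref{Lm:Step} to its $N/B$ steps gives
\[
\Ex\big[\one_A\exp(\Delta_{\rm a}-13v)\big]\le\exp(-\e\sqrt N/8)\le e^{-\Lambda/8}.
\]
By Markov's inequality, the following holds on $A$ outside an event of probability at most $e^{-\Lambda/16}$:
\begin{equation}
\label{eq:Active}
\Delta_{\rm a}\le13v-\Lambda/16 .
\end{equation}

For the shaken copy, condition on all steps of the block. The signs $s_t$ are drawn afterwards, so they are still independent and fair. By the left inequality of Lemma~\ref{Lm:Prox},
\[
\Delta_{\rm s}=Y+Y',\qquad Y=\rho\sum_ts_t\la G_t,c-x_*\ra,\qquad Y'\ge0 .
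\]
Now add the terms $\eta s_tG_t$ to $\theta$ one at a time and use the right inequality of the lemma. Each linear term has mean zero, so
\[
\Ex Y'=\Ex\Delta_{\rm s}\le B\cdot\frac NB\cdot\frac{\eta^2}2=\frac12 .
\]
Hence $\Prb\{Y'>16\}\le1/32$. The variable $Y$ is symmetric, with $\Ex Y^2=v$ and $\Ex Y^4\le3v^2$. The Paley--Zygmund inequality gives $\Prb\{Y\le-\sqrt v/2\}\ge\frac12\cdot\frac9{16}\cdot\frac13=\frac3{32}$. So, with probability at least $1/16$,
\begin{equation}
\label{eq:Shaken}
\Delta_{\rm s}\le16-\sqrt v/2 .
\end{equation}

Suppose that \eqref{eq:Active} and \eqref{eq:Shaken} both hold. If $v\le\Lambda/416$, then $\Delta_{\rm a}\le-\Lambda/32$. Otherwise $\Delta_{\rm s}\le16-\frac12\sqrt{\Lambda/416}$. For large $\Lambda$, the block is good in either case.
\qed
\end{proof}

To obtain a fixed budget, we \emph{truncate} the pass: it stops, and returns the current list, if it is about to make more than $2N/k$ checks.

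\begin{theorem}
\label{Th:List}
The truncated Algorithm~\ref{Alg:Pass} makes at most $4N$ calls. All points of $S$ satisfy $g\le\e$, and, for every $B\in\mathcal B$,
\[
\Prb\{\text{no }z\in S\text{ satisfies }f(z)-f_*\le B\e\}\le e^{-B/50}.
\]
\end{theorem}
\begin{proof}
\smartqed
Each step uses one value and one stochastic subgradient, and the checks use at most $2N$ further values. The claim about $g$ holds by construction.

Consider first the pass without truncation. We follow one line of descent of scale $B$. Start from the initial particle and, at the end of each block, move to the copy with the smallest potential. This choice depends on $x_*$ and is made only in the analysis.

The initial potential is at most $B+\ln(2B)\le2B$. Each splitting adds $\ln3$, and the potential of the frozen copy does not change during the block. Let $m$ be the number of good blocks along the line. The final potential is non-negative, so
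\[
1000\,m\le(2+\ln3)B\le3.1B .
\]

Let $F$ be the event that the pass contains no $B$-hit. Applying Lemma~\ref{Lm:Block} to the blocks in turn, we get
\[
\Ex\big[\one_Fe^{-5m}\big]\le\big(15/16+e^{-\Lambda/16}+e^{-5}\big)^B\le0.95^B .
\]
Therefore $\Prb(F)\le e^{0.0155B}\,0.95^B\le e^{-B/30}$.

The number of checks is dominated by a binomial variable with mean $N/k\ge N^{4/5}$. By Chernoff's bound, truncation occurs with probability at most $\exp(-N^{4/5}/3)$. For large $N$ and $1\le B\le\ln N$, this is at most $e^{-B/50}-e^{-B/30}$.
\qed
\end{proof}

\subsection{Minimization over the List, Control of Expectation}

We cannot tell which point of the list is good, because values of $f$ are not available. The second stage makes this unnecessary. It has a deterministic number of steps, so its average has no random denominator.

\begin{algorithm}[h!]
\caption{Branching Mirror Descent (Expectation Control)}
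\label{Alg:Full}
\begin{algorithmic}[1]
\REQUIRE accuracy $\e\in(0,1]$; fallback point $x^\flat$.
\STATE Run $300$ independent truncated passes of Algorithm~\ref{Alg:Pass} with accuracy $\e'=\e/3$. Let $N$ and $\eta$ be their parameters.
\STATE Let $C$ be the convex hull of $x^\flat$ and all the lists. Set $\theta=0$.
\FOR{$t=1,\dots,N$}
\STATE $x^t=Q_C(\theta)$,\quad $\theta\gets\theta-\eta\nabla f(x^t,\xi^t)$.
\ENDFOR
\ENSURE $\tilde x=\frac1N\sum_{t=1}^Nx^t$.
\end{algorithmic}
\end{algorithm}

We state the result in the original units.

\begin{theorem}
\label{Th:Upper}
Consider any proximal setup with $\max_Xd\le\Theta^2$. Let \eqref{eq:Oracle} hold and let $0<\e\le M\Theta$. Then Algorithm~\ref{Alg:Full} uses at most
\[
C_0\,\frac{M^2\Theta^2}{\e^2}
\]
values of $g$ and stochastic subgradients in total, where $C_0$ is an absolute constant. Its output satisfies
\[
\Ex\,(f(\tilde x)-f_*)_+\le\e\qquad\text{and}\qquad g(\tilde x)\le\e\quad\text{on every run.}
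\]
If no fallback point is given, the same guarantees can be achieved with $O(M^2\Theta^2/\e^2)$ calls in expectation.
\end{theorem}
\begin{proof}
\smartqed
Let $M=\Theta=1$. The number of calls is at most $1201N$, and $N\le18\Lambda^2/\e^2$. By convexity, $g\le\e$ on $C$, and in particular at $\tilde x$.

Put $R=(\min_Cf-f_*)_+\le3$. By Theorem~\ref{Th:List} and the independence of the passes,
\[
\Prb\{R>B\e'\}\le e^{-6B},\qquad B\in\mathcal B .
\]
The definition of $B_*$ gives $3^{2B_*}>N^{1/5}$. Hence $B_*\ge\frac1{12}\ln N$ and $e^{-6B_*}\le\eta\le\e'/500$. We integrate the tail of $R$ over $[0,\e']$, over the intervals $[B\e',2B\e']$ with $B<B_*$, and over the rest of $[0,3]$. This yields
\[
\Ex R\le\e'+\e'\sum_{B\in\mathcal B}Be^{-6B}+3e^{-6B_*}\le2\e' .
\]

Now condition on $C$, and let $u$ minimize $f$ over $C$. Summing the right inequality of Lemma~\ref{Lm:Prox} over the second stage gives
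\[
\eta\sum_{t=1}^N\la\nabla f(x^t,\xi^t),x^t-u\ra\le\Phi_{C,u}(0)+\frac{N\eta^2}2\le\frac32 .
\]
By \eqref{eq:Oracle} and convexity, $\Ex[f(\tilde x)-f(u)\mid C]\le\frac32\eta\le\e'$. Since $f(\tilde x)\ge f(u)$, we have $(f(\tilde x)-f_*)_+\le f(\tilde x)-f(u)+R$. So $\Ex(f(\tilde x)-f_*)_+\le3\e'=\e$.

If $x^\flat$ is not given, first repeat the truncated pass until its list is non-empty, and take $x^\flat$ from that list. By Theorem~\ref{Th:List}, each attempt succeeds with probability at least $1-e^{-1/50}$. So the expected number of attempts is bounded by an absolute constant.
\qed
\end{proof}

\section{Discussion}

Theorems \ref{Th:Lower} and \ref{Th:Upper} separate two oracles that the switching scheme treats alike. To decide which step to make, the test $g(x)\le\e$ is enough. To meet the guarantee \eqref{eq:Sol} within a fixed budget, the values of $g$ save a factor of order $\ln T$.

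Our bounds count oracle calls. The constants are very large and we have not tried to reduce them, so Algorithm~\ref{Alg:Full} is not proposed for practical use. It makes $O(T^{6/5})$ evaluations of $Q_X$, and $O(T)$ evaluations of $Q_C$ for a polytope $C$ with $O(T)$ vertices. The finite-difference step $h$ is polynomial in $1/T$ and does not depend on the dimension.

Several questions remain open. Our method needs the constant $M$, whereas the method of \cite[Section 4.1]{source} was designed to adapt to it. The proof of the strongly convex bound in \cite[Theorem 8]{source} also divides by the number of productive steps, and we have not treated that case. Finally, the proof of Theorem~\ref{Th:Lower} uses a fixed budget and a fallback point with $g(x^\flat)=\e$. We do not know whether test methods still need the logarithm if they are given a point with $g\le0$, or if only their expected number of calls is bounded.

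\end{document}
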